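# How Many Measurements Does Sequential Sparse Matching Pursuit Need?

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine the exponent in the number of measurements that Sequential Sparse Matching Pursuit (SSMP) needs at a fixed column weight $d\ge3$. The task is to recover every $k$-sparse vector in $\mathbb R^n$ with $\ell_1$ error proportional to the adversarial measurement noise. For $k$ above a constant, we show that SSMP needs $\Omega(k(n/k)^{2/\lceil d/2\rceil})$ rows on *every* matrix with entries $0,\pm1$ and at most $d$ non-zeros per column, provided that it skips updates that do not reduce the residual. Expanders attain this exponent up to an arbitrarily small loss. For $d\ge4$, the exponent is strictly larger than the one achievable by $\ell_1$ minimization.**

## I. Introduction

In stable sparse recovery we observe $b=Ax+\mu$, where $A$ is an $m\times n$ matrix, $x$ has at most $k$ non-zero entries, and $\mu$ is arbitrary noise. The goal is to find $x^*$ with
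$$\|x-x^*\|_1\le C\|\mu\|_1, \tag{1}$$
where $C$ is a constant. Berinde and Indyk [1] achieve this with SSMP, a greedy algorithm that reduces $\|b-Ax^*\|_1$ one coordinate at a time. Their matrices come from expanders and have $O(k\log(n/k))$ rows. This order is optimal for the resulting $\ell_1/\ell_1$ guarantee [4].

That analysis uses columns with $d=O(\log(n/k))$ non-zeros. However, the running time grows with $d$, and the experiments of [1] use $d=8$. In those experiments SSMP is competitive with $\ell_1$ minimization. This raises the question of how far the guarantee extends to fixed $d$, if we may change both the analysis and the matrix.

In this paper we answer the question for matrices with entries $0,\pm1$. The table gives the exponent $\theta$ in $m=k(n/k)^\theta$. The upper bounds hold with an arbitrarily small constant added to $\theta$.

| Decoder | Exponent | $d=4$ | $d=8$ |
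|---|---|---|---|
| SSMP (necessary and sufficient) | $2/\lceil d/2\rceil$ | $1$ | $1/2$ |
| $\ell_1$ minimization (sufficient) | $3/d$ | $3/4$ | $3/8$ |
| Exhaustive search (sufficient) | $2/d$ | $1/2$ | $1/4$ |

Our main result is the lower bound in the first row. At $d=8$ it says that SSMP needs $\Omega(\sqrt{nk})$ measurements. It assumes no expansion, regularity or randomness of the matrix. It holds for every number of iterations and every rule for choosing the coordinate.

The lower bound concerns the worst-case guarantee (1), with $d$ and $C$ fixed and $k$ above a constant. It assumes that updates with zero gain are skipped. We make no claim about noiseless measurements, random signals, or arbitrary real entries.

### A. Related work

**Column sparsity.** Nachin [5] showed that RIP-1 matrices satisfy $d\log(m/(dk))=\Omega(\log(n/k))$; see also [6, Theorem 5]. This gives an exponent $\Omega(1/d)$. The last row of the table shows that no bound valid for all decoders can have an exponent above $2/d$.

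**Coding theory.** SSMP resembles the bit-flipping decoder, which succeeds when the expansion exceeds $3/4$ [7]. The same condition gives exact sparse recovery by a voting algorithm [8].

Fixed points of bit flipping are called trapping sets, and two conditions characterize them [9]. No variable inside the set may want to flip, and no variable outside it may want to flip. The general size bounds of [9] consider only the first condition. For column weight three, limitations valid for all codes appear in [10]. Our main task is to handle the second condition, up to small noise, for every $d$ and every matrix. We know of no earlier lower bound with our exponent in this generality.

**Moore bounds.** The hypergraph Moore bound finds short linear dependencies modulo 2 in sparse matrices. Following [13], [14], it was recently proved without logarithmic losses [15], [16]. Applied to half of each column, it addresses the first condition above but not the second. We do not use this theorem, but we borrow two ideas from that literature: walking between sets of many rows, and pairing columns through a common row in the odd case.

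**Entropy.** We use conditionally independent copies, as in [17], [18]. Treating variables of negligible entropy as known is in the spirit of coarse pseudo-finite dimension [19].

## II. Preliminaries

### A. Notation

All norms are $\ell_1$ norms. We write $\Gamma(i)$ for the set of rows in which column $i$ is non-zero, and $\Gamma(T)=\bigcup_{i\in T}\Gamma(i)$. A set of rows *covers* $T$ if it contains at least half of $\Gamma(i)$ for each $i\in T$.

The vector $v_W$ agrees with $v$ on $W$ and is zero elsewhere, and $v_{\setminus W}=v-v_W$. The indicator vector of $T$ is $1_T$. Entropy and mutual information are denoted by $H$ and $I$, and logarithms are natural unless marked otherwise. Throughout,
$$h=\lceil d/2\rceil .$$
We omit the scaling of $A$ by $1/d$ used in [1], which only changes $C$ by a factor of $d$.

### B. SSMP

The algorithm starts from $x^*=0$ and runs in rounds. A round consists of $S$ updates, after which all but the $k$ largest entries of $x^*$ in magnitude are set to zero. An update adds to $x^*$ the vector $ze_i$ that minimizes $\|b-A(x^*+ze_i)\|$.

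For the lower bound, we assume that $z=0$ is chosen when no update strictly reduces the residual. This is automatic if every column has an odd number of non-zeros, since the best $z$ for each column is then a unique median.

Definition 1: A vector $b$ is *stationary* if $\|b-zAe_i\|\ge\|b\|$ for all $i$ and $z$.

On a stationary input, SSMP outputs $0$.

### C. Expanders

Definition 2: A binary matrix with $d$ ones per column is an *$(s,d,\epsilon)$-expander* if $|\Gamma(T)|\ge(1-\epsilon)d|T|$ whenever $|T|\le s$.

Expanders are used only for the upper bounds.

## III. Formal statement of the results

Theorem 1: For every integer $d\ge3$ and every $C>0$ there are $k_0$ and $c_0>0$ with the following property. Let $k_0\le k\le n$, and let $A\in\{0,\pm1\}^{m\times n}$ have at most $d$ non-zeros per column. If
$$m\le c_0\,k\,(n/k)^{2/h},$$
then there are a $k$-sparse $x$ and a vector $\mu$ such that $\|x\|>C\|\mu\|$ and $Ax+\mu$ is stationary. In particular, SSMP with zero-gain updates skipped violates (1).

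The proof is by contradiction and does not give explicit values of $k_0$ and $c_0$. The theorem applies to any decoder that returns $0$ on stationary inputs. One example is the parallel algorithm SMP [3], when it uses the median closest to zero.

The exponent cannot be increased.

Theorem 2: For every $d\ge3$ and $\delta>0$ there are constants $c,C$ such that, for all $1\le k\le n$, the following holds for some binary matrix with $d$ ones per column and $O_{d,\delta}(k(n/k)^{2/h+\delta})$ rows. For every $k$-sparse $x$ and every $\mu$, the output of $J$ rounds of SSMP, with $S=(c-1)k$ and any tie-breaking rule, satisfies
$$\|x-x^*\|\le2^{-J}\|x\|+C\|\mu\|.$$

Thus, for $\mu\neq0$, guarantee (1) holds with constant $C+1$ once $J\ge\log_2(\|x\|/\|\mu\|)$.

For comparison we record two bounds that are known in substance. The first follows from [2]. The second is a noisy version of linear programming decoding at expansion $2/3$ [11], [12].

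Proposition 3: For fixed $d\ge3$ and $\delta>0$, guarantee (1) is achievable, with $C=C(d,\delta)$ and binary matrices of column weight $d$,

(a) by exhaustive search, with $O(k(n/k)^{2/d+\delta})$ rows;

(b) by $\ell_1$ minimization given $\|\mu\|$, with $O(k(n/k)^{3/d+\delta})$ rows.

## IV. Lower bound

In this section we prove Theorem 1, apart from one lemma that is deferred to Section V.

We start with an overview for even $h$. Take a random set of columns. Put $h/2$ rows of each column into a set $X$, and another $h/2$ into a set $Y$. If $m$ is small, neither set carries enough information to identify the columns. We can therefore cancel the sketch on $X$ using fresh columns, cancel their sketch on their own set $Y$, and continue. The result is a long chain in which most columns see zeros in half of their rows.

Columns outside the chain may still offer improving updates. We show that if there are many such columns, they join two conditionally independent sets of rows. The key lemma rules this out.

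### A. Votes

A *vote* for an integer vector $r$ is a triple $(i,\sigma,M)$ with $\sigma=\pm1$, $M\subseteq\Gamma(i)$, $|M|>|\Gamma(i)|/2$, and $\sigma A_{ji}r_j>0$ for all $j\in M$.

Think of $r$ as having $|r_j|$ tokens on row $j$, each with the sign of $r_j$. A *packing* is a list of votes, possibly with repetitions, in which each vote receives one token from every row of its set $M$ and no token is used twice. Let $\nu(r)$ be the largest length of a packing.

Claim 4: Let $r,r',x$ be integer vectors.

(a) We have $\nu(-r)=\nu(r)$, $\nu(r_W)\le\nu(r)$, and $|\nu(r)-\nu(r')|\le\|r-r'\|$.

(b) There is a stationary $b$ with $\|b-r\|\le d\,\nu(r)$.

(c) Let $X$ cover $T$, and let $t=\nu((Ax)_{\setminus X})$. There is an integer vector $x'$ with $x'_T=x_T$, $\|x'-x\|\le t$ and $\|Ax'\|\le\|Ax\|-t$.

(d) Let $X$ cover $T$. There is an integer vector $y$ with $y_T=1_T$, $\|y\|\le(d+1)|T|$ and $\nu((Ay)_{\setminus X})=0$.

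Proof: (a) Negating $r$ negates the signs of the votes. Deleting a token destroys at most one vote of a packing, and adding a token destroys none.

(b) Remove the tokens of a maximum packing, and call the remainder $b$. It has no vote. The right derivative of $z\mapsto\|b-\sigma zAe_i\|$ at zero is
$$|\Gamma(i)|-2\,|\{j:\sigma A_{ji}b_j>0\}|\ge0 .$$
By convexity, $b$ is stationary.

(c) Take a maximum packing of $(Ax)_{\setminus X}$, and subtract $\sigma e_i$ from $x$ for each of its votes. No such $i$ lies in $T$, because $X$ covers $T$. Each vote removes its $|M|$ tokens and changes at most $|M|-1$ other entries by one.

(d) Start from $y=1_T$. While $(Ay)_{\setminus X}$ has a vote $(i,\sigma,M)$, subtract $\sigma e_i$ from $y$. Again $i\notin T$. Each step reduces $\|(Ay)_{\setminus X}\|$ by at least one, so there are at most $d|T|$ steps. ■

Suppose that Theorem 1 fails for some $d$ and $C$. Then there is a sequence of counterexamples with
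$$k\to\infty,\qquad \omega_0:=\log(n/k)-\tfrac h2\log(m/k)\to\infty .$$
In each of them, $\|x\|\le C\|b-Ax\|$ for all $k$-sparse $x$ and all stationary $b$. Taking $b=0$ shows that any $k$ columns are linearly independent, so $m\ge k$. By Claim 4(b),
$$\|x\|\le Cd\;\nu(Ax)\qquad\text{for all $k$-sparse integer }x. \tag{2}$$

Define
$$\ell=\lceil k/\omega_0\rceil,\qquad \omega=\log(n/\ell)-\tfrac h2\log(m/\ell),\qquad \Lambda=\omega\ell .$$
Then $\ell=o(k)$. Also $\omega\ge\omega_0-(h/2-1)\log\omega_0\to\infty$, so $\ell=o(\Lambda)$.

### B. Hidden vectors

Until the end of Section V, all objects are indexed by this sequence, and asymptotic notation refers to it. We may pass to subsequences and enlarge probability spaces.

Random variables take finitely many values. On every outcome, each random set has size $O(\ell)$, and each random vector has integer entries and norm $O(\ell)$. The implied constants may depend on the object but not on the index. Since $\ell=o(k)$, inequality (2) eventually applies to every such vector in $\mathbb Z^n$.

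Definition 3: A random variable $F$ is *cheap given $Z$* if $H(F\mid Z)=o(\Lambda)$. A random vector $v$ is *hidden given $Z$* if
$$\mathbb E\|v_W\|=o(\ell)$$
for every random set $W$ that is cheap given $Z$. Here $W$ may be coupled with $(v,Z)$ in any way. A set $T$ is hidden if $1_T$ is.

Being hidden depends only on the joint distribution of $(v,Z)$, and it passes to subsequences. Cheapness is transitive by the chain rule.

There are only $2^{O(\ell)}$ integer vectors of norm $O(\ell)$ supported on a given set of size $O(\ell)$. Hence *any random vector supported on $X$, and any random subset of $X$, is cheap given $X$*. In particular, it suffices to test sets $W\subseteq\operatorname{supp}v$ in Definition 3.

Lemma 5:

(a) If $v,v'$ are hidden given $Z$ and $|w|\le|v|+|v'|$ coordinatewise, then $w$ is hidden given $Z$.

(b) If $v$ is hidden given $Z$ and $I(v;Z'\mid Z)=o(\Lambda)$, then $v$ is hidden given any function of $(Z,Z')$. This applies when $Z'$ is cheap given $Z$, or independent of $v$ given $Z$.

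(c) If $v$ is hidden given $Z$ and $W$ is independent of $v$ given $Z$, then $\mathbb E\|v_W\|=o(\ell)$.

(d) For any $v$ and $Z$ there is, on a subsequence, a set $W$ that is cheap given $Z$ and for which $v_{\setminus W}$ is hidden given $Z$.

Proof: Part (a) is immediate. For (b), let $W\subseteq\operatorname{supp}v$ be cheap given a function of $(Z,Z')$. Then
$$H(W\mid Z)\le H(W\mid Z,Z')+I(v;Z'\mid Z)+H(W\mid v)=o(\Lambda),$$
so $\mathbb E\|v_W\|=o(\ell)$. Part (c) follows from (b) with $Z'=W$.

For (d), let $\alpha<\infty$ be the supremum of $\limsup\mathbb E\|v_W\|/\ell$ over all sequences $W\subseteq\operatorname{supp}v$ that are cheap given $Z$. For $p=1,2,\dots$ choose increasing indices, and a set $W\subseteq\operatorname{supp}v$ at the $p$-th index, such that
$$H(W\mid Z)\le\Lambda/p,\qquad \mathbb E\|v_W\|\ge(\alpha-1/p)\ell .$$
On this subsequence $W$ is cheap. If $W'\subseteq\operatorname{supp}v$ is also cheap there, so is $W\cup W'$, which we extend by the empty set at the other indices. The definition of $\alpha$ then gives $\mathbb E\|v_{W'\setminus W}\|=o(\ell)$. ■

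A *copy over $F$* of a tuple of random variables is a second sample from its conditional distribution given $F$, independent of everything else given $F$.

### C. Chains

The following lemma is the key step. It is proved in Section V.

Lemma 6: Let $Z$ be a random variable, $X,Y$ random row sets, $T$ a random column set, and $x$ a random vector. Suppose that

1. $X\cup Y$ covers $T$;
2. $x_T$ is hidden given $(Z,X)$, and also given $(Z,Y)$;
3. $I(X;Y\mid Z)=o(\Lambda)$.

Then $\mathbb E\|x_T\|=o(\ell)$.

It implies that adding independent hidden vectors creates few new votes.

Corollary 7: If $u,v\in\mathbb Z^m$ are independent given $Z$ and both are hidden given $Z$, then
$$\mathbb E\,\nu(u+v)\le\mathbb E\,\nu(u)+\mathbb E\,\nu(v)+o(\ell).$$

Proof: Identify the tokens of $u+v$ with distinct tokens of $u$ or $v$ that have the same row and sign. Take a maximum packing of $u+v$. At most $\nu(u)$ of its votes use only tokens of $u$, and at most $\nu(v)$ use only tokens of $v$. Call the remaining votes mixed.

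Let $x_i$ be the number of mixed votes with column $i$. Set $T=\operatorname{supp}x$, $X=\operatorname{supp}u$ and $Y=\operatorname{supp}v$. Conditions 1 and 3 of Lemma 6 hold.

Each mixed vote has its own token of $v$, so $\|x_W\|\le\|v_{\Gamma(W)}\|$ for every column set $W$. If $W$ is cheap given $(Z,X)$, so is $\Gamma(W)$. By Lemma 5(b), $v$ is hidden given $(Z,X)$. Hence $x$ is hidden given $(Z,X)$, and by symmetry also given $(Z,Y)$. Lemma 6 shows that the expected number of mixed votes is $o(\ell)$. ■

The next lemma requires no independence between $X$ and $Y$.

Lemma 8: Suppose that $x_T$ is hidden given $X$ and also given $Y$, and that $\mathbb E\,\nu((Ax)_{\setminus(X\cup Y)})=o(\ell)$. Then $\mathbb E\|x_T\|=o(\ell)$.

Proof: Otherwise, pass to a subsequence on which $\mathbb E\|x_T\|\ge\alpha\ell$ for some $\alpha>0$. Fix $K$ such that $\|Ax\|\le K\ell$ on all outcomes.

By Lemma 5(d), we can enlarge $X$ by a set that is cheap given $X$, so that $(Ax)_{\setminus X}$ is hidden given the enlarged $X$. Do the same for $Y$. The hypotheses are preserved, by Lemma 5(b) and Claim 4(a). Write
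$$Ax=(Ax)_X+(Ax)_{Y\setminus X}+u,$$
and define
$$F=(X,(Ax)_X),\qquad G=(Y,(Ax)_{Y\setminus X}).$$
The variable $F$ is cheap given $X$, and $G$ is cheap given $Y$. Thus both $u$ and $x_T$ are hidden given $F$ and also given $G$. Moreover, $\mathbb E\,\nu(u)=o(\ell)$.

Fix an even constant $L$. Let $\xi_1=(X,Y,T,x)$. Let $\xi_{t+1}$ be a copy of $\xi_t$ over its value of $F$ when $t$ is odd, and over its value of $G$ when $t$ is even. Denote the shared value by $Z_t$. Every $\xi_t$ has the distribution of $\xi_1$. Given $Z_t$, the tuples $(\xi_1,\dots,\xi_t)$ and $(\xi_{t+1},\dots,\xi_L)$ are independent.

Let $T^t,x^t,u^t$ be the objects belonging to $\xi_t$, and put
$$y=\sum_{t=1}^L(-1)^tx^t,\qquad w^t=\sum_{s=1}^t(-1)^su^s .$$

*The sketch of $y$ has few votes.* We claim that $w^t$ is hidden given $Z_t$. This holds for $t=1$. If $w^{t-1}$ is hidden given $Z_{t-1}$, then it is hidden given $Z_t$ by Lemma 5(b), since it is independent of $Z_t$ given $Z_{t-1}$. Adding $\pm u^t$ preserves this property.

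Corollary 7 therefore applies to $w^t$ and $\pm u^{t+1}$ with $Z=Z_t$. By induction, $\mathbb E\,\nu(w^L)=o(\ell)$. In $Ay-w^L$ the shared vectors cancel in pairs, leaving one vector from $\xi_1$ and one from $\xi_L$. Hence
$$\mathbb E\,\nu(Ay)\le2K\ell+o(\ell).$$

*The vector $y$ is large.* For $s\ne t$, the expected norm of $x^s$ on $T^s\cap\operatorname{supp}x^t$ is $o(\ell)$. This is Lemma 5(c), conditioning on $Z_s$ if $t>s$ and on $Z_{s-1}$ if $t<s$. On the rest of $T^s\cap\operatorname{supp}x^s$, no other summand of $y$ is non-zero. Therefore
$$\mathbb E\|y\|\ge L\alpha\ell-o(\ell).$$

Now (2) gives $L\alpha\le2CdK$, which is false for large $L$. ■

Corollary 9: If $X\cup Y$ covers $T$, and $T$ is hidden given $X$ and also given $Y$, then $\mathbb E|T|=o(\ell)$.

Proof: Apply Lemma 8 to the vector that Claim 4(d) provides for $X\cup Y$ and $T$. ■

### D. Counting

It remains to construct hidden sets. This is where we use that $m$ is small.

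Lemma 10: Suppose that each of $N$ items $i$ has a set $P_i$ of at most $p$ rows, where $p$ is a constant and
$$\log(N/\ell)-p\log(m/\ell)\ge\omega-O(1).$$
Let $T$ be a random set of $\ell$ items with $H(T)\ge\ell\log(N/\ell)-o(\Lambda)$. Then $T$ is hidden given $P(T):=\bigcup_{i\in T}P_i$.

Proof: A random subset $U$ of an $N$-element set satisfies
$$H(U)\le\mathbb E|U|\,\log(N/\ell)+\ell .$$
This is Gibbs' inequality for the distribution $(\ell/N)^{|U|}(1+\ell/N)^{-N}$.

Let $W\subseteq T$ be cheap given $P(T)$, and let $w=\mathbb E|W|$. The sets $T\setminus W$ and $P(W)$ determine $P(T)$. Therefore
$$\begin{aligned}H(T)&\le H(T\setminus W)+H(P(W))+H(W\mid P(T))\\&\le(\ell-w)\log(N/\ell)+pw\log(m/\ell)+2\ell+o(\Lambda).\end{aligned}$$
It follows that $w(\omega-O(1))\le o(\Lambda)$, so $w=o(\ell)$. ■

**Proof of Theorem 1 for $h=2q$.** For each column $i$, fix row sets $P_i,Q_i$ of size at most $q$ whose union covers $\{i\}$. Let $T$ be a uniformly random set of $\ell$ columns. By Lemma 10, $T$ is hidden given $P(T)$ and also given $Q(T)$. This contradicts Corollary 9. ■

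**Proof of Theorem 1 for $h=2q+1$.** Here $q\ge1$. For each column $i$, fix a row $o_i$ and row sets $P_i,Q_i$ of size at most $q$ that together cover $\{i\}$.

Let $g=\lfloor n/(2m)\rfloor$. Since $\log(n/m)\ge\omega$, we eventually have $g\ge n/(4m)$, and so $\log g\ge\omega-O(1)$. Split the columns with the same $o_i$ into groups of size $g$, discarding the leftovers. The number $N_0$ of groups satisfies $N_0g\ge n/2$, and hence $N_0\ge m\ge\ell$.

Choose a uniformly random set $\mathcal G$ of $\ell$ groups. Form $T$ by taking an independent uniform column from each of them. Then $H(T)\ge\ell\log(N_0g/\ell)$, and $O=\{o_i:i\in T\}$ is a function of $\mathcal G$.

The set $T$ is hidden given $\mathcal G$, because every $V\subseteq T$ satisfies
$$\ell\log g=H(T\mid\mathcal G)\le H(V\mid\mathcal G)+(\ell-\mathbb E|V|)\log g .$$

*Step 1: cancel the rows of $O$.* Let $x$ be the vector given by Claim 4(d) for $T$ and the row set $O\cup P(T)\cup Q(T)$. By Lemma 5(d), take $W$ cheap given $\mathcal G$ such that $(Ax)_{\setminus W}$ is hidden given $\mathcal G$. The variable
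$$F=(\mathcal G,W,(Ax)_{O\cup W})$$
is cheap given $\mathcal G$. Let $(T',x')$ be a copy of $(T,x)$ over $F$, and set
$$X=P(T)\cup P(T'),\qquad Y=Q(T)\cup Q(T').$$

Let $u$ be the part of $Ax$ outside $O\cup W\cup P(T)\cup Q(T)$, and let $u'$ be its copy. These vectors are independent and hidden given $F$, and $\nu(u)=\nu(u')=0$. Outside $X\cup Y$, the vector $A(x-x')$ equals $u-u'$. By Corollary 7,
$$\mathbb E\,\nu\big((A(x-x'))_{\setminus(X\cup Y)}\big)=o(\ell).$$

The vector $x-x'$ equals $1$ on $T\setminus\operatorname{supp}x'$. By Lemma 5(b) and (c), this set has expected size $\ell-o(\ell)$. So by Lemma 8, $T$ cannot be hidden both given $X$ and given $Y$.

By the symmetry between $P$ and $Q$, assume that $T$ is not hidden given $X$. On a subsequence there is then a set $V\subseteq T$ that is cheap given $X$ and has $\mathbb E|V|=\Omega(\ell)$.

*Step 2: pass to the partners of $V$.* Pair each column of $T$ with the column of $T'$ in the same group. Let $\Pi$ be the resulting set of $\ell$ ordered pairs, out of $N_0g^2$ possible pairs. We have
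$$H(\Pi)=H(T,T')\ge H(T)+H(T'\mid F)\ge\ell\log(N_0g^2/\ell)-o(\Lambda),$$
since $H(T'\mid F)\ge H(T\mid\mathcal G)-H(F\mid\mathcal G)$. Also $N_0g^2\ge n^2/(8m)$, so
$$\log(N_0g^2/\ell)-2q\log(m/\ell)\ge2\omega-\log8 .$$
Attach the rows $P_i\cup P_{i'}$ to the pair $(i,i')$. Lemma 10 shows that $\Pi$ is hidden given $X$.

Let $V'\subseteq T'$ be the set of partners of $V$, and put
$$X^*=X\cup\{o_i:i\in V\},\qquad Y^*=Q(T').$$
Partners have the same row $o_i$, so $X^*\cup Y^*$ covers $V'$. By Lemma 10 with $N=N_0g$ and $p=q$, the set $T'$ is hidden given $Y^*$. Hence so is $V'$.

Finally, let $U\subseteq V'$ be cheap given $X^*$. Since $X^*$ is cheap given $X$, so is $U$. The sets $U$ and $V$ determine the $|U|$ pairs of $\Pi$ whose second entry lies in $U$. This set of pairs is therefore cheap given $X$, and so $\mathbb E|U|=o(\ell)$.

Thus $V'$ is also hidden given $X^*$. Corollary 9 gives $\mathbb E|V'|=o(\ell)$, which contradicts $|V'|=|V|$. ■

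## V. Proof of Lemma 6

Call a tuple $(Z,X,Y,T,x)$ satisfying conditions 1–3 a *system*. Say that it has *type* $(\alpha,\rho)$ if
$$\mathbb E\|x_T\|\ge\alpha\ell-o(\ell),\qquad \mathbb E\|Ax\|\le\rho\ell+o(\ell).$$
If the lemma fails, then on a subsequence there is a system of some type with $\alpha>0$. We show that $\rho/\alpha$ can always be reduced by $1/(Cd)$.

The idea is to cancel the sketch on $X\cup Y$, so that the columns of $T$ have almost no votes. Inequality (2) then supplies many votes from other columns. Applying them shrinks the sketch and leaves $x_T$ unchanged.

Claim 11: From a system of type $(\alpha,\rho)$ we can obtain, on a subsequence, a system $(Z,X,\tilde Y,\tilde T,\tilde x)$ of type $(2\alpha,2\rho)$ with
$$(A\tilde x)_X=0,\qquad \mathbb E\|(A\tilde x)_{\tilde Y}\|\le2\,\mathbb E\|(Ax)_Y\|+o(\ell). \tag{3}$$

Proof: By Lemma 5(d), take $W$ cheap given $(Z,X)$ such that $(Ax)_{\setminus W}$ is hidden given $(Z,X)$. Put
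$$F=(Z,X,W,(Ax)_{X\cup W}),\qquad u=(Ax)_{\setminus(X\cup W)} .$$
Since $F$ is cheap given $(Z,X)$, both $u$ and $x_T$ are hidden given $F$.

Let $(Y',T',x',u')$ be a copy of $(Y,T,x,u)$ over $F$. Define
$$\tilde x=x-x',\qquad \tilde Y=Y\cup Y',\qquad \tilde T=(T\setminus\operatorname{supp}x')\cup(T'\setminus\operatorname{supp}x).$$
Condition 1 holds for the new tuple. For the other two conditions we use
$$\begin{aligned}I(Y';F,Y,T,x\mid Z)&=I(Y';F\mid Z)=I(Y;F\mid Z)\\&\le I(Y;X\mid Z)+H(F\mid Z,X)=o(\Lambda).\end{aligned}\tag{4}$$

Condition 3 follows from (4), since
$$I(X;\tilde Y\mid Z)\le I(X;Y\mid Z)+I(X;Y'\mid Z,Y)=o(\Lambda).$$

For condition 2, note that $|\tilde x_{\tilde T}|\le|x_T|+|x'_{T'}|$ coordinatewise. Both vectors on the right are hidden given $(Z,X)$. By (4), we have $I(x_T;Y'\mid Z,Y)=o(\Lambda)$. Since $x_T$ is hidden given $(Z,Y)$, Lemma 5(b) shows that it is hidden given $(Z,\tilde Y)$. By symmetry, so is $x'_{T'}$. Lemma 5(a) now gives condition 2.

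Next we check the type. By Lemma 5(c), conditioning on $F$, the expected norm of $x$ on $T\cap\operatorname{supp}x'$ is $o(\ell)$. The same holds with the two copies exchanged. Hence $\mathbb E\|\tilde x_{\tilde T}\|\ge2\alpha\ell-o(\ell)$. The triangle inequality gives $\mathbb E\|A\tilde x\|\le2\rho\ell+o(\ell)$.

Finally, $A\tilde x=u-u'$, which vanishes on $X$. On $Y$ its norm is at most $\|(Ax)_Y\|+\|u'_Y\|$. The last term has expectation $o(\ell)$, again by Lemma 5(c). Adding the symmetric bound for $Y'$ proves (3). ■

Apply Claim 11, and then apply it again with the roles of the two row sets exchanged. Denote the result again by $(Z,X,Y,T,x)$. It has type $(4\alpha,4\rho)$, and by (3),
$$\mathbb E\|(Ax)_{X\cup Y}\|=o(\ell).$$
From Claim 4(a) and (2) we obtain
$$\mathbb E\,\nu\big((Ax)_{\setminus(X\cup Y)}\big)\ge\frac{\mathbb E\|x\|}{Cd}-o(\ell)\ge\frac{4\alpha\ell}{Cd}-o(\ell).$$

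Now apply Claim 4(c), with the row set $X\cup Y$, on every outcome. This does not change $Z,X,Y,T$ or $x_T$, so conditions 1–3 still hold. The new system has type
$$\Big(4\alpha,\;4\rho-\frac{4\alpha}{Cd}\Big).$$

The ratio $\rho/\alpha$ has dropped by $1/(Cd)$. A constant number of repetitions makes it negative, while all sets and vectors remain of size $O(\ell)$. This contradicts $\|Ax\|\ge0$. ■

## VI. Upper bounds

### A. Matrices

We use two standard facts about expanders. The second is from [2].

Lemma 12: Fix $d$ and $\beta>0$. For $1\le s\le n$ there is an $(s,d,\beta/d)$-expander with $O(s(n/s)^{1/\beta})$ rows.

Proof: If $\beta\le1$, use columns with disjoint supports. Otherwise take $d$ blocks of $B=\lceil s(4e2^dn/s)^{1/\beta}\rceil$ rows. Each column chooses one uniform row in each block, independently.

For a fixed set of $t\le s$ columns, each choice repeats an earlier row with conditional probability at most $t/B$. So more than $\beta t$ choices are repeats with probability at most $2^{dt}(t/B)^{\beta t}$. The total failure probability is at most
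$$\sum_{t=1}^s\Big[\frac{en}{t}\,2^d\Big(\frac tB\Big)^{\beta}\Big]^t\le\sum_{t\ge1}4^{-t}<1 .$$
■

When a value $s>n$ is called for below, we use $s=n$, so that all sets expand.

For a vector $\Delta$ and a row $j$, consider the numbers $|\Delta_i|$ with $j\in\Gamma(i)$. Let $E_j$ be their sum with one largest term omitted.

Claim 13: If $A$ is an $(s,d,\beta/d)$-expander and $\Delta$ is $s$-sparse, then
$$\sum_jE_j\le\beta\|\Delta\|,\qquad \|A\Delta\|\ge(d-2\beta)\|\Delta\| .$$

Proof: Let $T_z=\{i:|\Delta_i|>z\}$. Then
$$\sum_jE_j=\int_0^\infty\big(d|T_z|-|\Gamma(T_z)|\big)\,dz\le\beta\|\Delta\|.$$
The second inequality follows from $|(A\Delta)_j|\ge\sum_{i:\,j\in\Gamma(i)}|\Delta_i|-2E_j$. ■

### B. Proof of Theorem 2

Choose $0<\beta<h/2$ with $1/\beta\le2/h+\delta$, and put
$$\gamma=h-2\beta,\qquad \kappa=\frac{\gamma}{dh},\qquad K=1+\frac d\gamma .$$
Choose an integer $c$ with $(2/(c+1))^\kappa\le1/(4d)$. Take the matrix of Lemma 12 with $s=(c+1)k$.

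Let $x'$ be the current approximation. Write $\Delta=x-x'$, $r=A\Delta+\mu$ and $\eta=\|\mu\|$. For $i\in\operatorname{supp}\Delta$ and $j\in\Gamma(i)$, let $y_{ij}$ be the point of $[0,|\Delta_i|]$ closest to $\operatorname{sign}(\Delta_i)r_j$.

The difference $|\Delta_i|-y_{ij}$ is always at most $|\Delta_i|$. For the column omitted from $E_j$, it is also at most $E_j+|\mu_j|$. By Claim 13,
$$\sum_{i,j}\big(|\Delta_i|-y_{ij}\big)\le2\beta\|\Delta\|+\eta .$$

Let $z_i$ be the $h$-th smallest of the $d$ values $y_{ij}$. Then $h(|\Delta_i|-z_i)\le\sum_j(|\Delta_i|-y_{ij})$. Since $\|\Delta\|\ge(\|r\|-\eta)/d$, we get
$$\sum_iz_i\ge\frac{\gamma\|\Delta\|-\eta}{h}\ge\kappa\,(\|r\|-K\eta). \tag{5}$$

Adding $\operatorname{sign}(\Delta_i)z_i$ to $x'_i$ reduces $d-h+1$ of the values $|r_j|$ by $z_i$. It increases each of the other $h-1$ by at most $z_i$. As $d\ge2h-1$, the net gain is at least $z_i$.

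After $t$ updates of a round, $\Delta$ has at most $2k+t$ non-zeros. By (5), the next update multiplies $(\|r\|-K\eta)_+$ by at most $1-\kappa/(2k+t)$. Over the whole round the factor is at most
$$\Big(\frac{2k}{2k+S}\Big)^\kappa\le\frac1{4d}.$$

Let $D$ be the value of $\|\Delta\|$ at the start of the round. Initially $(\|r\|-K\eta)_+\le dD$. Since $d-2\beta\ge1$, Claim 13 shows that after the $S$ updates
$$\|\Delta\|\le\|r\|+\eta\le D/4+(K+1)\eta .$$
Keeping the $k$ largest entries at most doubles the error [1, Lemma 6]. So a round takes $D$ to at most $D/2+2(K+1)\eta$. The theorem follows with $C=4(K+1)$. ■

### C. Proof of Proposition 3

(a) Use Lemma 12 with $s=2k$ and $\beta$ slightly below $d/2$. Let $x^*$ minimize $\|b-Ax^*\|$ among $k$-sparse vectors. Claim 13 gives $\|x-x^*\|\le2\|\mu\|/(d-2\beta)$.

(b) Take $\beta$ slightly below $d/3$, and choose $\beta'$ with $\beta<\beta'<d-2\beta$. Use Lemma 12 with $s=\lfloor k\beta'/(\beta'-\beta)\rfloor+1$.

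Starting from $T=\operatorname{supp}x$, repeatedly add a column that has more than $\beta'$ rows in $\Gamma(T)$. While $|T|\le s$, expansion gives $\beta'(|T|-k)\le\beta|T|$. Hence the process stops with $|T|<s$.

Let $x^*$ minimize $\|x^*\|$ subject to $\|b-Ax^*\|\le\|\mu\|$, and let $v=x^*-x$. Minimality gives $\|v_{\setminus T}\|\le\|v_T\|$. Restricting $Av$ to the rows $\Gamma(T)$ and using Claim 13, we get
$$2\|\mu\|\ge\|Av\|\ge(d-2\beta)\|v_T\|-\beta'\|v_{\setminus T}\|\ge\tfrac12(d-2\beta-\beta')\|v\| .$$
■
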